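# Multiple Shooting Overcomes Vanishing Gradients

Claude

*Autonomous unpublished manuscript*

## — A Global Analysis of Augmented Lagrangian Training —

**Abstract.** Treating the hidden states of a neural network as optimization variables (multiple shooting) is believed to relieve the vanishing gradients and poor local minima that hamper backpropagation (single shooting). We prove this for overparameterized networks of arbitrary depth. Consider a sigmoid, tanh or softplus network with $N$ layers and $m$ samples, whose width is of order $mN^2$ up to logarithms and a data-dependent factor. An augmented Lagrangian method reaches training error $\varepsilon$ in $O(N\log(mN)+\log(1/\varepsilon))$ outer iterations, whichever second-order stationary points its inner descent method selects. The initial weights may make gradients vanish or explode. Perturbed Gauss-Newton iterations solve all the subproblems in polynomially many steps, and in a number nearly linear in $N$ when the inputs are linearly independent. From the same initial weights, gradient descent can need exponentially many steps. We also give a global guarantee at width $m+1$ for the unmodified outer algorithm of Evens et al.

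## I. Introduction

This paper asks whether a general-purpose local method can train a deep network whose initial weights transmit almost no signal. The task is the following.

**Main problem.** *Given inputs $A=[a^{(1)},\dots,a^{(m)}]$, targets $Y=[b^{(1)},\dots,b^{(m)}]$, an element-wise activation $\Phi$, initial weights $w^0$ and $\varepsilon\in(0,1)$, find weights $w=(W_1,\dots,W_{N+1})$, at a polynomially bounded distance from $w^0$, such that $\|\mathcal N(w)-Y\|_F\le\varepsilon$, where*
$$
X_0=A,\qquad X_j=\Phi(W_jX_{j-1})\in\mathbb R^{d\times m}\ \ (j\in[N]),\qquad \mathcal N(w)=W_{N+1}X_N .
$$

The bound on the distance rules out compensating an exponentially weak signal by exponentially large output weights.

Backpropagation eliminates the states $X_j$, as single shooting does in optimal control. Its global convergence theory depends on the initialization. For smooth activations, the bounds of Du et al. [7] for fully connected networks are exponential in $N$. Allen-Zhu, Li and Song [2] obtain polynomial bounds for ReLU networks whose initialization preserves signal norms. Nguyen and Mondelli [15] allow width $m$, under conditions on the singular values of the initial weights. Some restriction is necessary, since gradient descent can take exponential time even on linear networks [17].

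Auxiliary variable methods keep the states and penalize violations of the layer equations [5], [14], [18], [21]. Evens, Latafat, Themelis, Suykens and Patrinos [8] identify these methods with multiple shooting, and hypothesize that they offer major advantages in training. Their augmented Lagrangian method (ALM), which builds on [9], uses Gauss-Newton (GN) inner iterations and provably returns an approximate KKT pair. This guarantee does not settle the hypothesis, because a KKT pair may describe a useless network. Multiple shooting has better smoothness constants [16], but its local GN rate equals that of single shooting [3].

Two works come closer. Innocenti et al. [11] show, for linear networks, that lifting turns the origin and other degenerate saddles into strict ones. Akiyama [1] proves that a tailored block coordinate method attains arbitrarily small loss for strictly increasing activations, linearly independent inputs and well-conditioned initial weights. Our main theorem allows saturating activations, linearly dependent inputs and singular initial weights, and it does not prescribe the inner solver.

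### A. Contributions

**1)** We show that the multipliers at second-order stationary points of the Lagrangian subproblems are of order $\sqrt\beta$, where $\beta$ is the penalty. Doubling $\beta$ therefore raises the cost only additively, and exponentially large penalties become affordable. As a result the ALM solves the main problem (Theorem 3 and Corollary 4). The same mechanism gives a global guarantee for the outer algorithm of [8] (Theorem 5).

**2)** We bound the total number of perturbed GN iterations by a polynomial that does not involve the width (Theorem 6). On instances covered by this bound, gradient descent needs exponentially many steps (Proposition 7).

Extracting a dual bound from a rank-deficient factor is an idea from low-rank semidefinite programming [4], applied to networks in [10]. Here it is applied to the product of a weight matrix and a lifted state, and combined with the growth of the penalty.

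### B. Organization

Section II sets up the multiple shooting problem. Section III treats the outer method for general equality constraints, and Section IV applies it to networks. The inner solver is the subject of Section V, and Section VI compares with single shooting. All proofs are in the Appendix.

### C. Notation

We write $[N]=\{1,\dots,N\}$. For a matrix, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ the Frobenius norm, $\sigma_m$ the $m$-th largest singular value and $(\cdot)^\dagger$ the pseudoinverse. Vectors and tuples of matrices carry the Euclidean norm. The element-wise product is $\odot$, and $\mathrm J$ denotes a Jacobian. A *second-order point* of a function is a point where its gradient vanishes and its Hessian is positive semidefinite.

## II. An optimal control reformulation

We place the shooting nodes just before the activations. The variables are $z=(w,U_1,\dots,U_N)$. With $X_0=A$, $X_j=\Phi(U_j)$ and $U_{N+1}=Y$, the *defects* are
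$$
F_j(z)=U_j-W_jX_{j-1},\qquad j\in[N+1].
$$
Let $z^0$ consist of $w^0$ and the states of its forward pass, so that only the last defect can be nonzero at $z^0$. We consider
$$
\operatorname*{minimize}_z\ f(z):=\tfrac12\|z-z^0\|^2\qquad\text{subject to}\quad F(z)=0. \tag{1}
$$
This differs from [8] in the position of the nodes, in the terminal constraint, and in the cost, which is centered at $z^0$ and includes the states. We return to the formulation of [8] in Section IV-C.

Fix $B\ge1$ and $c>0$, and define
$$
K=\frac{1250B^2}{c^4}\,mN,\qquad T=\min\big\{t\in\mathbb Z_{\ge1}:2^t\ge(96Kt)^{N+1}\varepsilon^{-2}\big\},\qquad R^2=24KT. \tag{2}
$$
For fixed $B$ and $c$, we have $T=O(N\log(2mN)+\log(1/\varepsilon))$ and $R^2=O(mNT)$. The numerical constants have not been optimized.

**Assumption I.**

1. $\Phi$ is $C^2$, with $|\Phi'|\le1$ and $|\Phi''|\le1$.
2. $\|W_j^0\|\le B$ for $j\ge2$, and $\|\mathcal N(w^0)-Y\|_F^2\le B^2m$.
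3. Every column $u$ of $U_1^0,\dots,U_N^0$ satisfies $\|\Phi'(u)\|^2\ge8cd$.
4. The width satisfies $d\ge2R^2/c$.
5. Either (a) $\sigma_m(A)\ge1$, or (b) $\sigma_m(X_1^0)\ge3R$.

Item 3 says that no layer is initially saturated in almost all of its neurons. Alternative 5(a) holds for linearly independent inputs after rescaling, while 5(b) will cover dependent inputs. No lower bound is placed on the weights $W_j^0$ for $j\ge2$, or on any product of Jacobians. If $\Phi'(0)\ne0$, alternative 5(a) even admits $w^0=0$.

## III. The outer ALM algorithm

In this section $f\ge0$ and $F$ are arbitrary. For a multiplier $\lambda^k$ and a penalty $\beta_k$, set
$$
\psi_k(z)=f(z)+\tfrac1{2\beta_k}\|\lambda^k+\beta_kF(z)\|^2 .
$$
Up to the constant $\|\lambda^k\|^2/(2\beta_k)$, this is the augmented Lagrangian $\mathcal L_{\beta_k}(z,\lambda^k)$, where $\mathcal L_\beta(z,\lambda)=f(z)+\langle\lambda,F(z)\rangle+\frac\beta2\|F(z)\|^2$. The following algorithm is the classical method of multipliers, except for its inner stopping test.

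> **Algorithm 1** (ALM)
>
> **Require** $z^0$, $K$ and $T$. Set $\lambda^0=0$ and $\beta_k=2^{k+9}$.
>
> **For** $k=0,\dots,T-1$:
>
> 1. Run a descent method on $\psi_k$ from $z^k$ until it reaches a point $z^{k+1}=z$ with
> $$\|\lambda^k+\beta_kF(z)\|^2\le\beta_kK+16f(z).\tag{3}$$
> 2. Set $\lambda^{k+1}=\lambda^k+\beta_kF(z^{k+1})$.

**Theorem 1.** *Suppose that $\psi_0(z^0)\le K$, and let $R^2=24KT$. As far as the iterates of Algorithm 1 are defined:*

1. *$\psi_k(z^k)\le R^2/2$ for all $k<T$;*
2. *the decreases achieved in all inner loops sum to at most $R^2$;*
3. *$\|F(z^T)\|\le R\,2^{-T/2}$.*

In [8], [9], a feasible point bounds the augmented Lagrangian, and a bound on the multipliers follows. Theorem 1 argues in the opposite direction and needs no feasible point. This matters for (1), where finding a feasible point is the whole task. For a general problem, however, test (3) may never be met.

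## IV. Global convergence for neural networks

### A. A bound on the multipliers

**Lemma 2.** *Let Assumption I hold, let $\beta\ge1$, and let $\lambda$ be arbitrary. If $z$ is a second-order point of $\mathcal L_\beta(\cdot,\lambda)$ with $\|z-z^0\|\le R$, then*
$$
\|\lambda+\beta F(z)\|^2\le13B^2c^{-2}mN\,\beta+4f(z).
$$
*In particular, (3) holds with strict inequality.*

The reason is local to two adjacent layers. The $m$ states of layer $j-1$ leave most directions of $\mathbb R^d$ unused. One can move a state in such a direction while letting $W_j$ read from it, which trades a defect in layer $j$ for a smaller one in layer $j-1$. If a multiplier is much larger than $\sqrt\beta$, this trade is a direction of negative curvature. In the first layer, the data absorb the defect.

### B. The main result

**Theorem 3.** *Apply Algorithm 1 to (1), with the parameters (2) and under Assumption I. At every iteration, each second-order point of $\psi_k$ with value at most $\psi_k(z^k)$ satisfies (3) strictly, and such points exist. Step 1 thus terminates for any descent method that has a second-order cluster point. However the inner iterates are chosen, the weights $w$ of $z^T$ satisfy*
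$$
\|\mathcal N(w)-Y\|_F\le\varepsilon\qquad\text{and}\qquad\|w-w^0\|\le R .
$$

The conclusion concerns the actual network, evaluated by a forward pass. That pass can amplify the defects exponentially in $N$, but the amplification enters $T$ only through its logarithm.

For random initializations, let $\kappa$ be the smallest eigenvalue of $\mathbb E[\Phi(A^\top g)\Phi(A^\top g)^\top]$, where $g$ is a standard Gaussian vector. It involves a single layer. For the activations below, it is positive whenever the inputs are pairwise nonparallel unit vectors [7].

**Corollary 4.** *Let $\Phi$ be the logistic sigmoid, tanh or softplus. Suppose that $\|a^{(\ell)}\|,\|b^{(\ell)}\|\le1$ and $\kappa>0$, and fix any $\nu\ge0$. Set $W^0_{N+1}=0$. Draw the other weights as independent centered Gaussians, with variance $1$ in $W_1^0$ and variance $\nu^2/d$ in $W_2^0,\dots,W_N^0$. There are $c$ and $C$, depending only on $\Phi$ and $\nu$, such that for $\delta\in(0,1)$ Assumption I holds with $B=\max\{1,5\nu/2\}$ and probability at least $1-\delta$, provided that*
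$$
d\ge C\big(1+\tfrac1\kappa\big)\Big(R^2+m\log\big(2+\tfrac m\kappa\big)\log\tfrac{2mN}\delta\Big).
$$

The scale $\nu$ requires no tuning: the result covers both vanishing and exploding gradients.

### C. The original formulation

In [8], with a linear output layer, the variables are $z=(w,X_1,\dots,X_N)$, and
$$
f(z)=\tfrac1{2m}\|W_{N+1}X_N-Y\|_F^2+\tfrac\mu2\|w\|^2,\qquad F_j(z)=X_j-\Phi(W_jX_{j-1}),\quad j\in[N]. \tag{4}
$$
The method [8, Alg. 1] starts from a feasible $z^0$, whose cost we call $f_0$. Each inner descent begins at $z^k$ if $\mathcal L_{\beta_k}(z^k,\lambda^k)\le f_0$, and at $z^0$ otherwise. The multipliers are updated as above, and the method stops when $\|F(z^{k+1})\|_\infty\le\varepsilon$. The penalty is kept if $\|F(z^{k+1})\|_\infty\le\gamma\|F(z^k)\|_\infty$, and otherwise becomes $\max\{\xi\beta_k,\beta_0(k+1)^\alpha\}$. We treat $\beta_0>0$ and $0<\gamma<1<\alpha,\xi$ as constants.

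For activations that do not saturate, this method needs no modification and only $m+1$ neurons per layer. Write $E(w)=\frac1{2m}\|\mathcal N(w)-Y\|_F^2$.

**Theorem 5.** *Let $\Phi$ be $C^2$, with $0<c\le\Phi'\le1$ and $|\Phi(t)-t\Phi'(t)|\le1$. Suppose that $d\ge m+1$, $\sigma_m(A)\ge1$, $\|b^{(\ell)}\|\le1$ and $0<\mu\le\min\{1,c^2\beta_0/2\}$. Put*
$$
K_0=\frac{2(mN+2f_0/\beta_0)}{c^2},\qquad \omega=2+\sqrt{2f_0/\mu+K_0},\qquad \varepsilon=\frac{\sqrt\mu}{2\sqrt d\,\omega^N}.
$$
*Run [8, Alg. 1] on (4) from any feasible point, with $\lambda^0=0$ and with every inner descent ending at a second-order point. It stops after $O(\log^2(1/\varepsilon))$ outer iterations, and its weights satisfy*
$$
E(w)+\tfrac\mu2\|w\|^2\le C\sqrt\mu ,
$$
*where $C$ is polynomial in $m,d,N,1/c$ and $f_0$.*

The objective is nonnegative, so these weights are within $C\sqrt\mu$ of the global optimum in value. Admissible activations include $ct+(1-c)\ln(1+e^t)$ and $ct+(1-c)\tanh t$.

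## V. The Lagrangian subproblem via perturbed Gauss-Newton iterations

We return to (1) and drop the index $k$. The subproblem has the least squares form
$$
\psi(z)=\tfrac12\|\rho(z)\|^2,\qquad \rho(z)=\big(z-z^0,\ r(z)\big),\qquad r(z)=\beta^{-1/2}\big(\lambda+\beta F(z)\big).
$$

**Problem I** (damped GN step). *Given $z$, set $\theta=64(B+\|\rho(z)\|)^2$ and*
$$
\operatorname*{minimize}_{\Delta=(\Delta w,\Delta U)}\ \tfrac12\|\rho(z)+\mathrm J\rho(z)\Delta\|^2+\tfrac{\theta\beta}2\|\Delta U\|^2 .
$$

We write $\mathrm{GN}(z)=z+\Delta$, where $\Delta$ is the unique solution. Only consecutive stages are coupled, so dynamic programming solves Problem I with work linear in $N$, as in [8]. The damping grows with the squared residual, as in [20], but acts only on the states. To leave saddle points we use random perturbations, in the spirit of [12].

> **Algorithm 2** (perturbed GN procedure for step 1 of Algorithm 1)
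>
> **Require** a starting point $z$ and a noise level $\eta\in(0,1]$.
>
> **While** $z$ violates (3):
>
> 1. Form $\tilde z$ by adding $\pm\eta/\sqrt{\beta d}$ to each entry of $U_1,\dots,U_N$, with independent uniform signs.
> 2. Replace $z$ by whichever of $\mathrm{GN}(z)$ and $\mathrm{GN}(\tilde z)$ has the smaller value of $\psi$.

**Theorem 6.** *In the setting of Theorem 3, use Algorithm 2 as the inner solver. The expected number of its iterations, summed over the whole run, is*
$$
O(T/\eta^2)\quad\text{under 5(a)},\qquad\qquad O(T/\eta^2+mNT^2)\quad\text{under 5(b)},
$$
*with constants depending only on $B$ and $c$.*

With $\eta=1$ and alternative 5(a), training takes $O(N\log(2mN)+\log(1/\varepsilon))$ GN steps in expectation. For $N\ge2$, the same count holds in Corollary 4 if the first layer is frozen, since $X_1^0$ then plays the role of $A$.

## VI. Comparison with single shooting

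**Proposition 7.**

1. *Suppose that $W^0_{N+1}=0$, $\sum_\ell b^{(\ell)}=0$, $\|b^{(\ell)}\|\le1$, $\|W_j^0\|\le B$ for $j\ge2$, and $q:=(B+1)\sup|\Phi'|<1$. Let $M=\max_\ell(\|W_1^0a^{(\ell)}\|+\|a^{(\ell)}\|)$. If, for some $h>0$, a sequence satisfies*
$$
\|w^{t+1}-w^t\|^2\le\min\big\{\tfrac14,\ h\,(E(w^t)-E(w^{t+1}))\big\},
$$
*then $E(w^t)\ge E(w^0)-2Mq^N$ for all $t\le q^{-N}/(8hM)$.*
2. *Suppose that $\Phi(0)=0$, $|\Phi'|\le1$ and $N\ge2$. Then $w=0$ is a strict local minimizer of*
$$
\tfrac\mu2\|w\|^2+\langle\lambda,\mathcal N(w)-Y\rangle+\tfrac\beta2\|\mathcal N(w)-Y\|_F^2
$$
*for all $\mu,\beta>0$ and all $\lambda$.*

Part 1 covers gradient descent and damped GN with an Armijo line search and steps of length at most $1/2$. There $h$ is proportional to the largest stepsize or inverse damping. For sigmoid networks with $\nu=1$ and centered targets in Corollary 4, we have $q=7/8$ and $M=O(\sqrt d)$ with high probability. With polynomial $h$ and width, these methods need exponentially many steps where Theorem 6 needs polynomially many. Part 1 does not cover methods that rescale the gradient by exponentially large factors.

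Part 2 isolates the effect of lifting. From $w^0=0$, a local method on the single shooting Lagrangian stays at the origin for every penalty, whereas Theorem 3 applies. With weight decay, the origin is a spurious local minimum of the training objective for every $\mu>0$ small enough that $C\sqrt\mu<E(0)$ in Theorem 5. Multiple shooting leaves it even when started there.

## VII. Conclusions

For overparameterized networks, the advantage of multiple shooting anticipated in [8] can be proved. Second-order conditions bound the multipliers one layer at a time, and the increasing penalty turns these local bounds into a global guarantee.

The results have three limitations. They concern training error only. The width exceeds $m$, so interpolating weights can also be built by special constructions; what is shown here is that a local method finds them. Finally, the last penalty has about $T$ binary digits, and our counts assume exact arithmetic. Narrow networks and finite precision remain open.

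## Appendix

**Lemma A.1.** *Let Assumption I hold, and let $\|z-z^0\|\le R$.*

1. *For $j\ge2$, we have $\|W_j\|\le2R\le\sqrt d/2$ and $\|W_j\|_F^2\le4B^2d$.*
2. *Let $u$ be a column of one of $U_1,\dots,U_N$. Let $D$ be a diagonal matrix with $\|D\|\le1$ whose diagonal is within distance $1$ of $\Phi'(u)$. Let $\Pi$ be an orthogonal projector of rank at least $d-m$, and let $\zeta$ be uniform on $\{\pm d^{-1/2}\}^d$. Then $\mathbb E\|\Pi D\zeta\|^2\ge c$.*
3. *For each $V\in\mathbb R^{d\times m}$ there is a direction $\Delta$ with*
$$
\mathrm JF(z)\Delta=(V,0,\dots,0),\qquad\|\Delta w\|\le\|V\|_F,\qquad\|\Delta U\|\le\|V\|_F .
$$
*Under 5(a), one can take $\Delta U=0$.*

*Proof.* Assumption I and (2) imply $c\le1/8$, $B\le R$ and $m\le R^2\le cd/2$. Item 1 follows from $\|W_j\|\le B+R$ and $\|W_j\|_F\le B\sqrt d+R$.

For item 2, since $\Phi'$ is 1-Lipschitz, $\|D\|_F\ge\sqrt{8cd}-R-1\ge\sqrt{2cd}$. Hence
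$$
\mathbb E\|\Pi D\zeta\|^2=\tfrac1d\textstyle\sum_i\Pi_{ii}D_{ii}^2\ge\tfrac1d\big(\|D\|_F^2-m\big)\ge c .
$$

For item 3 under 5(a), change only $W_1$, by $-VA^\dagger$. Under 5(b), we have $\sigma_m(X_1)\ge2R\ge\|W_2\|$. Take $\Delta U_1=V$ and $\Delta W_2=-W_2(\Phi'(U_1)\odot V)X_1^\dagger$, with all other blocks zero. ∎

**Lemma A.2.** *Let Assumption I hold and $\beta\ge1$. Let $G(z)\ge0$ be $\psi(z)$ minus the optimal value of Problem I. Then $\psi(\mathrm{GN}(z))\le\psi(z)-G(z)/2$ for every $z$.*

*Proof.* At the solution $\Delta$, the normal equations give
$$
2G=\|\mathrm J\rho\,\Delta\|^2+\theta\beta\|\Delta U\|^2\ge\|\Delta w\|^2+\theta\beta\|\Delta U\|^2 .
$$
The map $F_1$ is affine. For $j\ge2$, omitting the index $j-1$ of the states, the linearization error of $F_j$ is
$$
-\Delta W_j\big(\Phi(U+\Delta U)-\Phi(U)\big)-W_j\big(\Phi(U+\Delta U)-\Phi(U)-\Phi'(U)\odot\Delta U\big).
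$$
Since $\|W_j\|\le B+\|\rho\|\le\sqrt\theta$, the linearization error $e$ of $\rho$ satisfies
$$
\|e\|\le\sqrt\beta\,\big(\|\Delta w\|\|\Delta U\|+\tfrac{\sqrt\theta}2\|\Delta U\|^2\big)\le2G/\sqrt\theta .
$$
Moreover, $\|\rho+\mathrm J\rho\,\Delta\|\le\|\rho\|\le\sqrt\theta/8$ and $2G\le\|\rho\|^2\le\theta/64$. Therefore
$$
\psi(z+\Delta)\le\psi(z)-G+\|\rho\|\|e\|+\tfrac12\|e\|^2\le\psi(z)-G+\tfrac G4+\tfrac G{64}. \qquad∎
$$

**Proof of Theorem 1.** Put $v_k=\psi_k(z^k)$, $\bar v_k=\max_{i\le k}v_i$ and $p_k=\|\lambda^{k+1}\|^2/\beta_k$, with $p_{-1}=0$. Descent and (3) give
$$
\psi_k(z^{k+1})=f(z^{k+1})+\tfrac12p_k\le v_k,\qquad p_k\le K+16v_k/\beta_k .
$$
Since $\beta_{k+1}=2\beta_k$, we have $\lambda^{k+1}+\beta_{k+1}F(z^{k+1})=3\lambda^{k+1}-2\lambda^k$. Its squared norm is at most
$$
\beta_k\big(3\sqrt{p_k}+\sqrt{2p_{k-1}}\big)^2\le11\beta_k(p_k+p_{k-1}).
$$
It follows that
$$
v_{k+1}-\psi_k(z^{k+1})\le3(p_k+p_{k-1})\le6K+144\,\bar v_k/\beta_k . \tag{A.1}
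$$
Thus $\bar v_{k+1}\le(1+144/\beta_k)\bar v_k+6K$. As $\sum_k144/\beta_k=9/16<\ln2$, we obtain $\bar v_k\le2(K+6Kk)\le12K(k+1)$. This proves item 1.

Telescoping with (A.1) and $\psi_k\ge0$, the total inner decrease is at most $K+6K(T-1)+\frac9{32}R^2\le R^2$. This proves item 2.

Finally, $p_k\le R^2$ for all $k<T$. Hence $\|F(z^T)\|=\|\lambda^T-\lambda^{T-1}\|/\beta_{T-1}\le2R/\sqrt{\beta_{T-1}}$, which gives item 3. ∎

**Proof of Lemma 2.** Let $\Lambda=\lambda+\beta F(z)$. For every direction $\Delta$,
$$
\langle z-z^0,\Delta\rangle+\langle\Lambda,\mathrm JF\Delta\rangle=0,\qquad \|\Delta\|^2+\beta\|\mathrm JF\Delta\|^2+\langle\Lambda,F''[\Delta,\Delta]\rangle\ge0 . \tag{A.2}
$$
Using Lemma A.1(3) with $V=\Lambda_1$ in the equality gives $\|\Lambda_1\|_F^2\le2\|z-z^0\|^2=4f(z)$.

Now fix $j\ge2$ and $\ell\in[m]$. Let $y$ and $u$ be the $\ell$-th columns of $\Lambda_j$ and $U_{j-1}$, and let $D=\operatorname{diag}\Phi'(u)$. Let $\Pi$ project onto the orthogonal complement of the columns of $X_{j-1}$. For $\zeta\in\{\pm d^{-1/2}\}^d$, consider the direction whose only nonzero parts are
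$$
\Delta u=\zeta,\qquad\Delta W_j=y\,(\Pi D\zeta)^\top .
$$
Because $\Delta W_jX_{j-1}=0$, the only nonzero columns of $\mathrm JF\Delta$ are $\zeta$ in block $j-1$ and $-W_jD\zeta$ in block $j$. The only nonzero column of $F''[\Delta,\Delta]$ is column $\ell$ of block $j$, which equals $-2\Delta W_jD\zeta-W_j\Phi''(u)/d$. The inequality in (A.2) becomes
$$
0\le1+\beta\big(1+\|W_jD\zeta\|^2\big)-\|y\|^2\|\Pi D\zeta\|^2-\tfrac1d\,y^\top W_j\Phi''(u).
$$
Average over $\zeta$, noting that $\mathbb E\|W_jD\zeta\|^2\le\|W_j\|_F^2/d$. Lemma A.1 yields
$$
c\|y\|^2\le6B^2\beta+\tfrac12\|y\|\le6B^2\beta+\tfrac c2\|y\|^2+\tfrac1{8c}.
$$
Hence $\|y\|^2\le13B^2c^{-2}\beta$. Summing over the $mN$ pairs $(j,\ell)$ completes the proof. ∎

**Proof of Theorem 3.** We have $\psi_0(z^0)\le256B^2m\le K$, so Theorem 1 applies. For $k<T$, the sublevel set $\{\psi_k\le\psi_k(z^k)\}$ is compact and lies in the ball $\|z-z^0\|\le R$. It contains a global minimizer of $\psi_k$, which is a second-order point. By Lemma 2 and continuity, (3) holds near every second-order point in this set. This proves the claims about step 1 and the distance bound.

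Let $e_j$ be the Frobenius distance between the state $U_j$ of $z^T$ and the corresponding preactivation in the forward pass of $w$. Then $e_1=\|F_1\|_F$, and $e_j\le\|F_j\|_F+2Re_{j-1}$ for $j\ge2$. By Theorem 1 and (2),
$$
\|\mathcal N(w)-Y\|_F=e_{N+1}\le2(2R)^N\|F(z^T)\|\le(2R)^{N+1}2^{-T/2}\le\varepsilon. \qquad∎
$$

**Proof of Corollary 4.** Items 1 and 4 of Assumption I, and the bound on the initial error, are immediate. A $d\times d$ standard Gaussian matrix has norm above $2\sqrt d+t$ with probability at most $e^{-t^2/2}$ [6]. So item 2 fails with probability at most $Ne^{-d/8}$.

Conditionally on the earlier layers, each column of $U_j^0$ has independent centered Gaussian entries with a common variance $s^2$. For the sigmoid and tanh, $s\le\max\{1,\nu\}$, so the mean of $(\Phi')^2$ is at least some constant $16c>0$. For softplus, this mean is at least $1/8$ for every $s$. By Hoeffding's inequality [13], item 3 fails with probability at most $mNe^{-128c^2d}$.

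The rows of $X_1^0$ are independent copies of $x=\Phi(A^\top g)$. Let $\mathcal E$ be the event $\|A^\top g\|_\infty\le t$. On $\mathcal E$ we have $\|x\|^2\le m(1+t)^2$. Also $\mathbb P(\mathcal E^c)\le2me^{-t^2/2}$ and $\mathbb E\|x\|^4=O(m^2)$. By Cauchy-Schwarz, some $t^2=O(\log(2+m/\kappa))$ gives $\mathbb E[xx^\top1_{\mathcal E}]\succeq\frac\kappa2I$.

The matrix Chernoff bound [19] applies to a sum of independent positive semidefinite $m\times m$ matrices of norm at most $L$. If the mean of the sum is at least $\tau I$, then the sum is at least $\frac\tau2I$ except with probability $me^{-\tau/(8L)}$. Take $\tau=d\kappa/2$ and $L=m(1+t)^2$. For large $C$, this gives $\sigma_m(X_1^0)^2\ge d\kappa/4\ge9R^2$, and the three failure probabilities sum to at most $\delta$. ∎

**Proof of Theorem 5.** *Step 1: the multipliers.* At $z^{k+1}$, write $\Lambda=\lambda^{k+1}$ and $U_j=W_jX_{j-1}$, and define
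$$
\Gamma_j=\Lambda_j\odot\Phi'(U_j)\quad(j\le N),\qquad\Gamma_{N+1}=(Y-U_{N+1})/m .
$$
Stationarity reads
$$
\mu W_j=\Gamma_jX_{j-1}^\top\quad(j\le N+1),\qquad\Lambda_j=W_{j+1}^\top\Gamma_{j+1}\quad(j\le N). \tag{A.3}
$$
Fix $j\ge2$. Since $d>m$, there is a unit vector $e$ with $X_{j-1}^\top e=0$, and then $W_je=0$ by (A.3). Move $W_j$ by $tue^\top$ and $X_{j-1}$ by $tev^\top$, for arbitrary vectors $u$ and $v$. Their product changes by exactly $t^2uv^\top$. The second-order condition gives
$$
\mu\|u\|^2+\beta_k\|v\|^2-2u^\top\Gamma_jv\ge0,
$$
so $\|\Gamma_j\|^2\le\mu\beta_k$. For $j=1$, (A.3) and $\sigma_m(A)\ge1$ give $\|\Gamma_1\|_F^2\le2\mu f(z^{k+1})$.

Let $p_k=\|\lambda^{k+1}\|^2/\beta_k$ and $p_{-1}=0$. The restart rule ensures $f(z^{k+1})\le f_0+p_{k-1}/2$. Since $\|\Lambda_j\|_F\le\|\Gamma_j\|_F/c$,
$$
p_k\le\frac{\mu mN}{c^2}+\frac{\mu(2f_0+p_{k-1})}{c^2\beta_0}\le\frac{\mu K_0+p_{k-1}}2 .
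$$
By induction,
$$
p_k\le\mu K_0,\qquad\beta_k\|F(z^{k+1})\|^2\le4\mu K_0,\qquad\|W_j\|\le\omega . \tag{A.4}
$$

*Step 2: the first subproblem.* Let $k=0$, so that $\Lambda=\beta_0F$. By (A.3),
$$
\mu\|W_j\|_F^2=\langle\Lambda_j,U_j\odot\Phi'(U_j)\rangle,\qquad\mu\|W_{j+1}\|_F^2=\langle\Lambda_j,X_j\rangle\ge\langle\Lambda_j,\Phi(U_j)\rangle .
$$
The hypothesis on $\Phi$ therefore gives $\mu\|W_j\|_F^2\le\mu\|W_{j+1}\|_F^2+\sqrt{dm}\,\|\Lambda_j\|_F$. In the last layer,
$$
\mu\|W_{N+1}\|_F^2+m\|\Gamma_{N+1}\|_F^2=\langle\Gamma_{N+1},Y\rangle\le m\sqrt{\mu\beta_0}.
$$
Adding these bounds and using (A.4),
$$
\mathcal L_{\beta_0}(z^1,0)\le(N+1)\big(m+\sqrt{dmNK_0}\big)\sqrt{\mu\beta_0}+\mu K_0 . \tag{A.5}
$$

*Step 3: the later subproblems.* Updating the multiplier and the penalty raises the augmented Lagrangian at $z^{k+1}$ by $\frac12(\beta_k+\beta_{k+1})\|F(z^{k+1})\|^2$. Since $\beta_{k+1}/\beta_k\le\xi(k+1)^\alpha$, this is at most $4\mu K_0\xi(k+1)^\alpha$. Restarts and inner descents can only lower the value. Hence
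$$
f(z^{k+1})\le\mathcal L_{\beta_0}(z^1,0)+\mu K_0\big(1+4\xi k^{\alpha+1}\big). \tag{A.6}
$$
By (A.4) and $K_0\le\varepsilon^{-2}$, the penalty increases $O(\log(1/\varepsilon))$ times before termination. Between increases, $\|F\|_\infty$ contracts by the factor $\gamma$, so each such stretch has length $O(\log(1/\varepsilon))$. This proves the iteration bound.

Every power of $\log(2/\mu)$ is $O(\mu^{-1/2})$ on $(0,1]$. Thus (A.5) and (A.6) bound the final cost $f$ by $\sqrt\mu$ times a polynomial in the stated quantities. At termination, the forward pass satisfies
$$
\|\mathcal N(w)-W_{N+1}X_N\|_F\le2\omega^N\sqrt{dm}\,\varepsilon=\sqrt{m\mu}.
$$
Consequently $E(w)+\frac\mu2\|w\|^2\le2f+\mu$. ∎

**Proof of Theorem 6.** By Lemma A.2, Algorithm 2 is a descent method. By Theorem 1, its iterates satisfy $\|\rho(z)\|\le R$, so Lemma A.1 applies. Let $z$ violate (3). Write $r(z)=(r_1,r')$ and $n=mN$.

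*Case 1: $\|r'\|^2\le K/2$.* Then $\|r_1\|_F^2>K/2+8\|z-z^0\|^2/\beta$. The direction of Lemma A.1(3) with $V=r_1$ satisfies
$$
\langle\rho,\mathrm J\rho\,\Delta\rangle\ge\tfrac12\sqrt\beta\,\|r_1\|_F^2,\qquad\|\mathrm J\rho\,\Delta\|^2+\theta\beta\|\Delta U\|^2\le2\theta\beta\|r_1\|_F^2 .
$$
Minimizing the model along this line gives $G(z)\ge\|r_1\|_F^2/(16\theta)$. Since $\theta\le256R^2$, the unperturbed step decreases $\psi$ by at least $K/(2^{14}R^2)$. Under 5(a) we have $\Delta U=0$, so the factor $\theta$ can be omitted and the decrease is at least $K/64\ge n$.

*Case 2: $\|r'\|^2>K/2$.* We compare the cost of the perturbation with the gain of the subsequent step. Write $\tilde U_j=U_j+s\Xi_j$, where $s=\eta/\sqrt{\beta d}$ and $\Xi_j$ is a matrix of signs. Define, element-wise,
$$
\hat X_j=\tfrac12\big(\Phi(U_j+s)+\Phi(U_j-s)\big),\qquad\hat D_j=\tfrac1{2s}\big(\Phi(U_j+s)-\Phi(U_j-s)\big),
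$$
and let $Z_j=\hat D_j\odot\Xi_j/\sqrt d$. Then $\Phi(\tilde U_j)=\hat X_j+\eta Z_j/\sqrt\beta$ exactly. The entries of $\hat X_j-X_j$ and $\hat D_j-\Phi'(U_j)$ are bounded in absolute value by $s^2/2$ and $s/2$, respectively.

Set $\hat r_1=r_1$, and $\hat r_j=r_j-\sqrt\beta\,W_j(\hat X_{j-1}-X_{j-1})$ for $j\ge2$. With $Z_0=0$ and $\Xi_{N+1}=0$,
$$
r_j(\tilde z)=\hat r_j+\eta\,\Xi_j/\sqrt d-\eta\,W_jZ_{j-1}.
$$
Lemma A.1(1) gives $\|\hat r'-r'\|\le\eta^2\sqrt n$. Writing $H=\|\hat r'\|$, we have $\|\hat r\|^2\le\|r\|^2+2\eta^2\sqrt n\,H$. Since the signs are independent and centered,
$$
\mathbb E\,\psi(\tilde z)\le\psi(z)+\eta^2\big(3B^2n+\sqrt n\,H\big). \tag{A.7}
$$

Let $\Pi_j$ project onto the orthogonal complement of the columns of $\hat X_j$, and set $S_j=Z_j^\top\Pi_jZ_j$. The columns of $Z_j$ are independent and symmetric, have norm at most $1$, and have covariance at most $I/d$. By symmetry, $\mathbb ES_j$ and $\mathbb ES_j^2$ are diagonal. Together with Lemma A.1(2), this gives
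$$
cI\preceq\mathbb ES_j\preceq I,\qquad\mathbb ES_j^2\preceq(1+m/d)I\preceq2I .
$$
At $\tilde z$, consider the trial step that changes only the weights, by
$$
\Delta W_j=t\,\hat r_jZ_{j-1}^\top\Pi_{j-1}\quad(j\ge2),\qquad t=\eta c/3 .
$$
It changes $r_j$ by exactly $-t\eta\,\hat r_jS_{j-1}$. In the resulting change of $\psi$, all terms that are odd under $\Xi\mapsto-\Xi$ have mean zero. The expected change is therefore at most
$$
\big(\tfrac12t^2-t\eta c+t^2\eta^2\big)H^2\le-\tfrac16\eta^2c^2H^2 .
$$
The model in Problem I is exact for steps that change only the weights. Hence $\mathbb E\,G(\tilde z)\ge\eta^2c^2H^2/6$. By Lemma A.2 and (A.7),
$$
\mathbb E\,\psi(\mathrm{GN}(\tilde z))\le\psi(z)+\eta^2\big(3B^2n+\sqrt n\,H-\tfrac1{12}c^2H^2\big).
$$
By (2), $H\ge\sqrt{K/2}-\sqrt n\ge24B\sqrt n/c^2$. The right-hand side is thus at most $\psi(z)-\eta^2n$.

*Conclusion.* Each iteration has a nonnegative decrease whose conditional mean is at least
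$$
\delta_0=\eta^2n\quad\text{under 5(a)},\qquad\delta_0=\min\{\eta^2n,\ K/(2^{14}R^2)\}\quad\text{under 5(b)}.
$$
The decreases sum to at most $R^2$ by Theorem 1. The expected number of iterations is therefore at most $R^2/\delta_0$, and (2) gives the stated bounds. ∎

**Proof of Proposition 7.** For part 1, let $\|w-w^0\|\le1$. Each of the $N$ maps $u\mapsto W_{j+1}\Phi(u)$ is $q$-Lipschitz. The columns $o^{(\ell)}$ of $\mathcal N(w)$ thus satisfy $\|o^{(\ell)}-o^{(1)}\|\le2Mq^N$. Since the targets are centered,
$$
E(w)\ge E(w^0)-\tfrac1m\textstyle\sum_\ell\langle o^{(\ell)}-o^{(1)},b^{(\ell)}\rangle\ge E(w^0)-2Mq^N .
$$
Let $t$ be the first index, if there is one, with $\|w^t-w^0\|>1/2$. This iterate still lies in the unit ball around $w^0$. By Cauchy-Schwarz,
$$
\tfrac14<t\textstyle\sum_{i<t}\|w^{i+1}-w^i\|^2\le2thMq^N .
$$
So all iterates with index at most $q^{-N}/(8hM)$ lie in that ball.

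For part 2, we have $\|\mathcal N(w)\|_F\le\|A\|_F\|w\|^{N+1}$. The function therefore differs from its value at the origin by $\frac\mu2\|w\|^2+O(\|w\|^3)$. ∎
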